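\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPTfree}{\operatorname{OPT}_{\mathrm{free}}}
\newcommand{\OPTcard}{\operatorname{OPT}_{\mathrm{card}}}
\newcommand{\OPTa}{\operatorname{OPT}_{\alpha}}
\newcommand{\cost}{\operatorname{cost}}

\title{The Price of Connected Balanced Cuts in Dasgupta's Hierarchical Clustering Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a connected graph, Dasgupta's objective has an optimal hierarchy with
connected clusters and a constant-factor optimal hierarchy with balanced
splits. Sun's fragmentation bound on the price of the cardinality
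constraint is built from hierarchies with both properties. We determine
what the two cost together. Fix a balance parameter $0<\alpha\le1/3$.
Consider unweighted $n$-vertex graphs of maximum degree at most
$\Delta\ge3$ that satisfy Sun's hypothesis: every nonsingleton connected
set has a connected $\alpha$-balanced cut. The worst-case ratio between
the best connected balanced hierarchy and the optimum has order
\[
\min\Bigl\{\Bigl(\frac{\Delta^2n}{\log n}\Bigr)^{1/3},\
\sqrt{\frac{n}{\log n}}+\Delta,\ \sqrt n\Bigr\}.
\]
At maximum degree $3$ the hypothesis is automatic, and the ratio is
$\Theta((n/\log n)^{1/3})$. This order is attained on graphs whose true
cardinality gap is constant, so no sharper analysis of such hierarchies
can avoid a polynomial loss. The upper bound rests on a separator lemma
that distributes $t$ terminals of an $s$-vertex graph among connected
parts while cutting $O(\Delta\sqrt{st})$ edges. For fixed
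$1/3<\alpha\le1/2$, the ratio at degree $3$ can be finite and of order
$n/\log n$. With edge weights it can be linear even on trees.
\end{abstract}

\begin{IEEEkeywords}
hierarchical clustering, Dasgupta cost, fragmentation, connected
partition, balanced cut, price of connectivity, graph separator
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Dasgupta's objective charges each edge of a similarity graph for the size
of the cluster in which it is cut~\cite{Dasgupta}. Two restrictions on
the hierarchy are known to be cheap. Requiring connected clusters costs
nothing~\cite{Hogemo,Sun}. Requiring each child to hold at least a third
of its parent costs a constant factor~\cite{CC,Assadi}. This paper asks
what happens when the restrictions are imposed together.

The question comes from the work of Sun~\cite{Sun}, who compares the
shifted Dasgupta optimum $\OPTcard$ with the cost $\OPTfree$ of the best
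ultrametric dominating the graph metric. The main structural theorem
there splits every cluster along a lightest connected $\alpha$-balanced
cut. It bounds the resulting cost by a \emph{fragmentation profile}
$(\kappa_j)$. If $\OPTa$ is the least cost of a hierarchy built from
connected $\alpha$-balanced cuts, the argument gives
\begin{equation}
\frac{\OPTcard}{\OPTfree}
\le\frac{\OPTa}{\OPTfree}
\le\sum_j\kappa_j.
\label{eq:chain}
\end{equation}
Sun shows that the two ends have the same order on complete binary trees.
A finer profile might tighten the second inequality on other graphs. The
loss in the first inequality, however, belongs to the hierarchies
themselves, and it limits every refinement of the method.

We call a graph \emph{$\alpha$-fragmentable} if its profile is finite,
which is the hypothesis of Sun's theorem. Unless stated otherwise, graphs
are connected and unweighted, and $\alpha\in(0,1/3]$ is fixed. There are
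three main results.
\begin{enumerate}
\item \emph{A polynomial loss at degree three.}
Theorem~\ref{thm:walls} and Corollary~\ref{cor:gap} give graphs of maximum
degree $3$ on which the left side of \eqref{eq:chain} is $O(1)$ and the
middle term is $\Omega((n/\log n)^{1/3})$.

\item \emph{A matching conversion theorem.}
Theorem~\ref{thm:upper} shows that every $\alpha$-fragmentable graph of
maximum degree $\Delta$ satisfies
\begin{equation}
\OPTa=O\bigl((\Delta\,n\,\OPTcard)^{2/3}\bigr).
\label{eq:intro-upper}
\end{equation}
Sun's recursion attains this bound. The examples of
Theorem~\ref{thm:walls} show that it is tight.

\item \emph{The worst-case order at every degree.}
Put $N=n/\log n$. By Theorem~\ref{thm:price}, the largest value of
$\OPTa/\OPTcard$ over $\alpha$-fragmentable $n$-vertex graphs of maximum
degree at most $\Delta$ has order
\begin{equation}
\begin{cases}
(\Delta^2N)^{1/3}, & 3\le\Delta\le N^{1/4},\\
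\sqrt N, & N^{1/4}\le\Delta\le\sqrt N,\\
\Delta, & \sqrt N\le\Delta\le\sqrt n,\\
\sqrt n, & \Delta\ge\sqrt n.
\end{cases}
\label{eq:regimes}
\end{equation}
\end{enumerate}

Two further examples show that the bound at degree $3$ needs both
$\alpha\le1/3$ and a restriction on the weights.

The cube root arises from a trade-off. In the hard instances, $t$ long
paths hang from a small core. An optimal hierarchy can detach them one at
a time, whereas a connected balanced cut must link many of them through
the core on each side. A hierarchy of cost $D$ confines this linking
problem to $s$ vertices after cutting $D/s$ edges. At bounded degree, the
confined problem can be solved with $O(\sqrt{st})$ further edges. The best
choice of $s$ gives $O((Dt)^{1/3})$ edges, and a core made of walls around
an expander requires this many.

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:preliminaries} sets up notation.
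Sections~\ref{sec:existence} and~\ref{sec:star} provide two partition
lemmas, which Section~\ref{sec:upper} combines into the upper bounds.
Section~\ref{sec:lower} gives the matching examples.
Section~\ref{sec:obstructions} treats stricter balance and general weights.

\section{Related Work}
\label{sec:related}

H\o gemo et al.\ proved that a connected unweighted graph has an optimal
hierarchy with connected clusters~\cite{Hogemo}. Sun gave an edgewise
version for arbitrary weights and starting hierarchies, and introduced the
fragmentation profile~\cite{Sun}. That paper obtains an $O(\log n)$ bound
on locally regular bounded-degree trees and proves it tight. It does not
determine how far connected balanced hierarchies can be from optimal.

Charikar and Chatziafratis analyzed recursive partitioning by charging
each split to a level of the optimal hierarchy~\cite{CC}. We use their
level sets and a form of their charging argument. Following them, Assadi
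et al.\ showed that recursive minimum $1/3$-balanced cuts come within a
factor $9$ of the unshifted optimum~\cite[Lemma~2.9]{Assadi}. The sides of
those cuts need not be connected.

Work on balanced connected partitions, such as that of
Chleb\'ikov\'a~\cite{Chlebikova}, optimizes the sizes of the parts.
Our Lemma~\ref{lem:divide} is a version of a lemma of Casel et
al.~\cite{Casel}, restated in~\cite[Lemma~11]{Borndorfer}.
Bornd\"orfer et al.\ also obtain balanced connected partitions by
excluding large induced stars~\cite{Borndorfer}. These results concern the
existence of the cuts we use, while our question is how many edges the
cuts must contain.

The cost of connectivity has been studied for other cut objectives.
Seymour and Thomas showed that a $2$-connected graph has a minimum-width
carving in which every cut has two connected sides~\cite{ST}. For min-max
multiway cut, Atalig et al.\ proved a connectivity gap of $\Theta(\log n)$
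on trees and $\Omega(\sqrt n)$ on general graphs~\cite{Atalig}. The
objective there is a largest boundary among parts with one terminal each.

Our separator lemma combines the greedy Steiner tree studied by Imase and
Waxman~\cite{IW} with averaging over breadth-first layers, as
in~\cite{LT}. Table~\ref{tab:comparison} places the resulting bound next
to the known ones.

\begin{table}[t]
\caption{Price of restricting the hierarchy on unweighted graphs of
maximum degree $3$, with $\alpha=1/3$.}
\label{tab:comparison}
\centering
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lll@{}}
\hline
Work & Restriction & Worst-case ratio\\
\hline
\cite{Hogemo,Sun} & Connected clusters & $1$\\
\cite{CC,Assadi} & Balanced splits & $O(1)$\\
This paper & Both & $\Theta((n/\log n)^{1/3})$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:preliminaries}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ vertices. A vertex
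set is \emph{connected} if it induces a connected subgraph. Logarithms are
binary, and implicit constants depend only on $\alpha$.

A \emph{hierarchy} $T$ is a rooted binary tree with leaf set $V$. Its
\emph{clusters} are the leaf sets of its subtrees. For an edge $e$, let
$C_T(e)$ be the smallest cluster containing both ends. As in~\cite{Sun},
we use the shifted cost
\begin{equation}
\cost(T):=\sum_{e\in E}\bigl(|C_T(e)|-1\bigr),
\end{equation}
and write $\OPTcard(G)$ for its minimum. The \emph{unshifted} cost
$\sum_e|C_T(e)|$ lies between $\cost(T)$ and $2\cost(T)$. Let
$\OPTfree(G)$ be the minimum of $\sum_{xy\in E}u(x,y)$ over ultrametrics
$u$ that dominate the shortest-path metric of $G$.

We use two facts from~\cite{Sun}. The minimum $\OPTcard$ is attained by a
hierarchy with connected clusters, and $\OPTfree=\OPTcard$ on paths.

A \emph{connected $\alpha$-balanced cut} of a connected set $S$ is a
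partition of $S$ into connected sets $A,B$ with
\begin{equation}
\min\{|A|,|B|\}\ge\alpha(|S|-1).
\label{eq:balance}
\end{equation}
This is equivalent to Sun's condition
$\max\{|A|,|B|\}-1\le(1-\alpha)(|S|-1)$. The \emph{size} of the cut is the
number of edges between $A$ and $B$. A \emph{fragmentation hierarchy}
splits every nonsingleton cluster along such a cut. Thus $\OPTa(G)$ is the
least cost of a fragmentation hierarchy, or $\infty$ if there is none. The
graph is $\alpha$-fragmentable precisely when every connected $S$ with
$|S|\ge2$ has a connected $\alpha$-balanced cut.

\begin{lemma}[Elementary cost bounds]
\label{lem:basic}
We have $\OPTcard(G)\ge\frac12n\log n$. If $V$ has an ordering in which at
most $c$ edges leave each prefix, then
$\OPTcard(G)\le cn\lceil\log n\rceil$.
\end{lemma}

\begin{IEEEproof}
The first bound follows Sun's argument for trees. In a hierarchy with
connected clusters, every split cuts an edge. The cost is therefore at
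least the sum of $|S|-1$ over nonsingleton clusters, which is the total
leaf depth minus $n-1$. By Kraft's inequality this is at least
$n\log n-n+1\ge\frac12n\log n$.

For the second bound, halve the ordering recursively. Each split cuts at
most $c$ edges, so each of the $\lceil\log n\rceil$ levels costs at most
$cn$.
\end{IEEEproof}

\section{Existence of Connected Balanced Cuts}
\label{sec:existence}

Put $\theta:=\alpha(n-1)$, so that $0<\theta<n/3$. Call a nonempty
connected set $X$ \emph{central} if every component of $G-X$ has fewer
than $\theta$ vertices. The following dichotomy is essentially that
of~\cite{Casel}. We prove it in the form needed later.

\begin{lemma}[Divide or separate]
\label{lem:divide}
Let $\mathcal P$ be a partition of $V$ into connected sets. Then some part
is central, or $V$ has a connected $\alpha$-balanced cut whose sides are
unions of parts.
\end{lemma}

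\begin{IEEEproof}
Suppose neither holds. Since $V$ is central, we can choose a central union
$X$ of as few parts as possible. It has at least two parts. Contract them
in $G[X]$, take a spanning tree, and let $P$ be a part that is a leaf.
Then $X\setminus P$ is connected.

Let $A_0$ consist of $P$ and the components of $G-X$ that have no neighbor
in $X\setminus P$. Add the other components of $G-X$ adjacent to $P$ one
at a time, obtaining $A_0\subset\dots\subset A_k$. Each $A_i$ is connected
and has a connected complement. Hence no $|A_i|$ lies in
$[\theta,n-\theta]$.

The components of $G-(X\setminus P)$ are $A_k$ and some components of
$G-X$. Minimality of $X$ gives $|A_k|\ge\theta$. Each step adds fewer than
$\theta<n-2\theta$ vertices, so the sequence cannot jump over the
forbidden interval. It follows that $|A_0|>n-\theta>n/2$. A second leaf of
the spanning tree gives a disjoint set of more than $n/2$ vertices, which
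is impossible.
\end{IEEEproof}

\begin{corollary}[Fragmentable graphs]
\label{cor:stars}
The graph $G$ is $\alpha$-fragmentable if and only if it has no induced
star with more than $1/\alpha$ leaves. In particular, every graph of
maximum degree $3$ is $\alpha$-fragmentable.
\end{corollary}

\begin{IEEEproof}
A cut of a star into two connected sets has a side with one vertex. With
$\lambda$ leaves, \eqref{eq:balance} therefore requires
$\alpha\lambda\le1$.

Conversely, suppose that a nonsingleton connected set $S$ has no connected
$\alpha$-balanced cut. Apply Lemma~\ref{lem:divide} to $G[S]$ with
singleton parts. For some vertex $v$, each component of $G[S]-v$ has fewer
than $\alpha(|S|-1)$ vertices. There are more than $1/\alpha$ such
components, and choosing a neighbor of $v$ in each gives an induced star.
\end{IEEEproof}

\section{A Star Partition with Few Crossing Edges}
\label{sec:star}

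Let $H$ be a connected graph with nonnegative vertex masses of total $M$.
A \emph{star partition} of $H$ consists of a singleton $\{v\}$ and
connected parts, each adjacent to $v$ and each of mass at most $M/2$. An
edge is \emph{crossing} if its ends lie in different parts, counting
$\{v\}$ as a part.

A centroid of any spanning tree yields a star partition, but a constant
fraction of the edges may cross it. When few vertices carry mass, a
greedily built tree does better, because its branches come close to each
other in only a few places.

\begin{lemma}[Sparse star partition]
\label{lem:star}
Suppose that $H$ has at most $s$ vertices and maximum degree at most
$\Delta$, and that at most $t$ vertices have positive mass, where $t\ge1$
is an integer.
\begin{enumerate}
\item Some star partition has at most $9\Delta\sqrt{st}$ crossing edges.
\item If $H$ has no induced star with more than $\lambda$ leaves, some
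star partition has at most $2\lambda s+4\Delta t$ crossing edges.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We may assume $t\le|V(H)|$. Let $z_1,\dots,z_t$ include all vertices of
positive mass, and put $U_1=P_1=\{z_1\}$. For $i\ge2$, take a shortest
path from $z_i$ to $U_{i-1}$. Let $P_i$ be this path without its end in
$U_{i-1}$, so that $P_i$ may be empty, and put $U_i=U_{i-1}\cup P_i$. The
chosen paths form a tree $\tau$ on $U:=U_t$.

Let $v$ be a mass centroid of $\tau$. The components of $\tau-v$, which we
call \emph{branches}, have mass at most $M/2$ each.

Fix an integer $\ell\ge1$. Let $Z$ contain the last $\ell$ vertices of
every $P_i$, or all of $P_i$ if it is shorter. On the path $P_i$
containing $v$, also put into $Z$ the vertices at most $\ell$ steps from
$v$. Then $v\in Z$ and
\begin{equation}
|Z|\le t\ell+2\ell+1\le4t\ell.
\end{equation}
The $k$th vertex from the end of $P_i$ has distance $k$ from $U_{i-1}$.
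Consequently,
\begin{equation}
d_H(x,y)>\ell
\quad\text{if }x\in P_i\setminus Z,\ y\in P_j,\ j<i.
\label{eq:far}
\end{equation}
If $x,y\in P_i\setminus Z$ lie in different branches, then $v$ lies
between them on the shortest path $P_i$, and again $d_H(x,y)>\ell$. Thus
vertices of $U\setminus Z$ in different branches are always more than
$\ell$ apart.

Put $H'=H-Z$. For an integer $\rho$ with $0\le\rho\le(\ell-1)/2$, let
$E_\rho$ be the set of edges of $H'$ whose ends have distances $\rho$ and
$\rho+1$ from $U\setminus Z$ in $H'$. Enlarge each branch $B$ to $B^+$ by
adding the vertices within distance $\rho$ of $B\setminus Z$ in $H'$.
Since $2\rho+1\le\ell$, the sets $B^+$ are disjoint, and no edge of $H'$
joins two of them. Each is connected, is adjacent to $v$, and has the same
mass as $B$.

The vertices other than $v$ that lie in no $B^+$ have zero mass. Add each
component they induce to an adjacent $B^+$, if there is one. Otherwise the
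component is adjacent to $v$, and we make it a part of its own. This is a
star partition. Every crossing edge meets $Z$ or belongs to $E_\rho$, so
their number is at most
\begin{equation}
4\Delta t\ell+|E_\rho|.
\label{eq:crossing}
\end{equation}

There are at least $\ell/2$ choices of $\rho$, and the sets $E_\rho$ are
disjoint. As $H$ has at most $\Delta s/2$ edges, some choice gives
$|E_\rho|\le\Delta s/\ell$. Taking
$\ell=\lceil\sqrt{s/t}\,\rceil\le2\sqrt{s/t}$ proves the first assertion.

For the second, take $\ell=1$ and $\rho=0$. Each $P_i$ is an induced path,
so \eqref{eq:far} shows that $H[U\setminus Z]$ is a disjoint union of
paths. Hence $U\setminus Z$ is the union of two independent sets, and
every vertex has at most $2\lambda$ neighbors in it. This gives
$|E_0|\le2\lambda s$ in \eqref{eq:crossing}.
\end{IEEEproof}

\section{Converting an Arbitrary Hierarchy}
\label{sec:upper}

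We first extract one connected balanced cut from two levels of a given
hierarchy. The coarse level limits the number of vertices carrying mass in
Lemma~\ref{lem:star}. The fine level limits the size of the graph to which
the lemma is applied.

\begin{lemma}[Two-level cut]
\label{lem:cut}
Let $G$ be $\alpha$-fragmentable with maximum degree at most $\Delta$. Let
$T$ be a hierarchy of unshifted cost $D$, and let $t$ be the number of
edges with $|C_T(e)|>n/3$. For every real $s>0$, the least size $b$ of a
connected $\alpha$-balanced cut of $V$ satisfies
\begin{align}
b&\le t+D/s+9\Delta\sqrt{st},
\label{eq:cut-one}\\
b&\le t+D/s+2s/\alpha+4t\min\{\Delta,s\}.
\label{eq:cut-two}
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $F_x:=\{e\in E:|C_T(e)|>x\}$ and $\sigma:=\min\{s,n/3\}$. Then
$F_{n/3}\subseteq F_\sigma$ and
\begin{equation}
|F_\sigma|\le t+D/s.
\label{eq:level}
\end{equation}
If $\sigma<1$, then $F_\sigma=E$, and any connected $\alpha$-balanced cut
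will do. Assume $\sigma\ge1$. For $x\ge1$, each component of $G-F_x$ lies
in a cluster of size at most $x$.

Apply Lemma~\ref{lem:divide} to the components of $G-F_{n/3}$ and to those
of $G-F_\sigma$. If either application yields a cut, its edges lie in
$F_\sigma$ and we are done. Otherwise we obtain central components $Y$ of
$G-F_{n/3}$ and $X$ of $G-F_\sigma$, with $|Y|\le n/3$ and $|X|\le s$.

We claim that $X\subseteq Y$. The second partition refines the first, so
otherwise $X$ lies in a component $K$ of $G-Y$. Then $V\setminus K$ is
connected, avoids $X$, and has more than $n-\theta>\theta$ vertices. This
contradicts the centrality of $X$.

Each component of $G-Y$ is joined to $Y$ by an edge of $F_{n/3}$, so the
number of these components is between $1$ and $t$. Call a component of
$G-X$ \emph{major} if it contains one of them. There are at most $t$ major
components, and their total size $M$ is at least $2n/3$.

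For every component $K$ of $G-X$, choose a vertex $a(K)\in X$ adjacent to
$K$. Give $x\in X$ a mass equal to the total size of the major components
with $a(K)=x$. The graph $G[X]$ has maximum degree at most
$\min\{\Delta,s\}$. Apply either assertion of Lemma~\ref{lem:star} to it,
using $\lambda=1/\alpha$ from Corollary~\ref{cor:stars}. Let $v$ be the
center of the resulting star partition.

Extend this partition to $V$ as follows. If $a(K)\ne v$, add $K$ to the
part containing $a(K)$. If $a(K)=v$, make $K$ a new part. Every part
$R\ne\{v\}$ is connected and adjacent to $v$. A new part has fewer than
$\theta$ vertices, and any other part satisfies
\begin{equation}
|R|\le M/2+(n-M)\le2n/3.
\end{equation}
In both cases $V\setminus R$ is connected and has more than $\theta$
vertices, so $R$ is not central.

The part $\{v\}$ is not central either. Indeed, $V$ has some connected
$\alpha$-balanced cut, and the side avoiding $v$ lies in one component of
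$G-v$. By Lemma~\ref{lem:divide}, there is therefore a connected
$\alpha$-balanced cut whose sides are unions of parts.

Each edge of this cut either crosses the star partition of $G[X]$ or joins
$X$ to $V\setminus X$. Edges of the second kind belong to $F_\sigma$.
Adding \eqref{eq:level} to the bounds of Lemma~\ref{lem:star} proves
\eqref{eq:cut-one} and \eqref{eq:cut-two}.
\end{IEEEproof}

\begin{theorem}[Cost of recursive fragmentation]
\label{thm:upper}
Fix $0<\alpha\le1/3$. Let $G$ be an unweighted $\alpha$-fragmentable graph
of maximum degree at most $\Delta$, and suppose it has a hierarchy of
unshifted cost $D$. Let $T'$ split every nonsingleton cluster along a
smallest connected $\alpha$-balanced cut. Then $\cost(T')$ is
\begin{equation}
O\Bigl(\min\bigl\{(\Delta nD)^{2/3},\
n\sqrt D+\Delta D,\ \sqrt n\,D\bigr\}\Bigr).
\label{eq:upper}
\end{equation}
\end{theorem}

\begin{IEEEproof}
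Let $T$ be the given hierarchy. For a nonsingleton cluster $S$ of $T'$,
restrict $T$ to $S$ by intersecting its clusters with $S$. Write $D_S$,
$t_S$, and $b_S$ for the quantities of Lemma~\ref{lem:cut} on $G[S]$. Then
\begin{equation}
t_S\le3D_S/|S|,\qquad D_S\ge|S|,
\label{eq:local}
\end{equation}
and $\cost(T')\le\sum_S|S|b_S$.

Use \eqref{eq:cut-one} with $s=(|S|D_S/\Delta^2)^{1/3}$. Use
\eqref{eq:cut-two} with $s=\sqrt{D_S}$ and with $s=\sqrt{|S|}$. In view of
\eqref{eq:local}, these three choices give
\begin{align}
|S|b_S&\le|S|t_S+17\bigl(\Delta|S|D_S\bigr)^{2/3},
\label{eq:a}\\
|S|b_S&=O\bigl(|S|\sqrt{D_S}+\Delta|S|t_S\bigr),
\label{eq:b}\\
|S|b_S&=O\bigl(\sqrt{|S|}\,D_S\bigr).
\label{eq:c}
\end{align}

An edge $e$ is counted in $t_S$ only if $S$ contains both its ends and
$|S|<3|C_T(e)|$. These clusters form a chain along which $|S|-1$ is
multiplied by at most $1-\alpha$ at each step. Since $|S|\le2(|S|-1)$,
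their sizes sum to at most $6|C_T(e)|/\alpha$. Hence
\begin{equation}
\sum_S|S|t_S\le6D/\alpha.
\label{eq:charge}
\end{equation}

The nonsingleton clusters at depth $j$ of $T'$ are disjoint and have size
at most $m_j:=2(1-\alpha)^jn$. Summing over them, we have $\sum D_S\le D$
and $\sum|S|^2\le nm_j$. H\"older's inequality yields
\begin{align*}
\sum\bigl(|S|D_S\bigr)^{2/3}&\le(nm_j)^{1/3}D^{2/3},\\
\sum|S|\sqrt{D_S}&\le(nm_jD)^{1/2},\\
\sum\sqrt{|S|}\,D_S&\le m_j^{1/2}D.
\end{align*}
All three bounds decrease geometrically in $j$. Summing
\eqref{eq:a}--\eqref{eq:c} and using \eqref{eq:charge} gives the three
terms of \eqref{eq:upper}. In the first, the additive $O(D)$ is absorbed
because $D\le\Delta n^2\le(\Delta n)^2$.
\end{IEEEproof}

Taking an optimal hierarchy as the given one proves
\eqref{eq:intro-upper}.

\begin{remark}[Polynomial-time form]
\label{rem:algorithm}
Given $T$, a fragmentation hierarchy satisfying \eqref{eq:upper} can be
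computed in polynomial time, without a minimum-cut oracle. To implement
Lemma~\ref{lem:divide}, start from $X=V$ and delete leaf parts while $X$
stays central. If this stops at two or more parts, one of the two chains
in the proof contains the cut. The proofs of Lemmas~\ref{lem:star}
and~\ref{lem:cut} are then constructive. At each cluster, take the
smallest of the cuts produced for the three values of $s$. It satisfies
\eqref{eq:a}--\eqref{eq:c}, which is all the summation uses.
\end{remark}

\section{The Exact Order of the Price}
\label{sec:lower}

Both lower-bound constructions put most vertices on pendant paths. Start
with a connected \emph{core} $Q$ on at most $\alpha n/4$ vertices, and
designate $t\ge8/\alpha$ of them as \emph{anchors}. Attach a path to each
anchor by one edge at an end of the path. Choose these $t$ \emph{tails} as
equal in size as possible, so that the resulting graph $G$ has $n$
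vertices. Since $t\le|V(Q)|\le n/12$, each tail has between $n/(2t)$ and
$n/t$ vertices.

\begin{lemma}[Tails]
\label{lem:tails}
Each side of a connected $\alpha$-balanced cut of $V(G)$ contains at least
$\alpha t/4\ge2$ anchors. Moreover,
\begin{equation}
\OPTcard(G)\le tn+n\lceil\log n\rceil+\OPTcard(Q).
\label{eq:tails}
\end{equation}
\end{lemma}

\begin{IEEEproof}
A side has at least $\alpha n/2$ vertices, of which at least $\alpha n/4$
lie on tails. It therefore meets at least $\alpha t/4\ge2$ tails. Being
connected, it contains the anchor of each tail it meets.

For \eqref{eq:tails}, detach the tails one at a time, at cost at most $n$
each. Then apply Lemma~\ref{lem:basic} to the tails and use an optimal
hierarchy on $Q$.
\end{IEEEproof}

We need a core that is cheap to cluster but expensive to divide into two
connected sets with many anchors each.

\begin{theorem}[Walls around an expander]
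\label{thm:walls}
Fix $0<\alpha\le1/3$ and let $n$ be sufficiently large. Let $k\ge1$ and
$t\ge\log n$ be integers with $tk^4\le\alpha n/20$. There is an unweighted
$\alpha$-fragmentable graph $G$ on $n$ vertices, of maximum degree at most
$4k-1$, such that
\begin{equation}
\OPTcard(G)=O(tn),\quad
\OPTa(G)=\Omega\bigl((ktn^2)^{2/3}\bigr).
\label{eq:walls}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put
\begin{equation}
r:=\left\lfloor\Bigl(\frac{\alpha n}{20tk^4}\Bigr)^{1/3}\right\rfloor\ge1.
\label{eq:r}
\end{equation}

\emph{The hub.}
There is a constant $h_0>0$ with the following property. For every even
order at least $4$, some cubic graph has at least $h_0\min\{|A|,|B|\}$
edges across every bipartition $(A,B)$. This follows from~\cite{Bollobas}
for large orders, and by decreasing $h_0$ for the rest.

Take such a graph on $2tr$ vertices and subdivide $tr$ of its edges once.
The result is the \emph{hub}, and the subdivision vertices are its
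\emph{ports}. Suppose that a bipartition of the hub cuts $\gamma$ edges
and has at least $a$ ports on each side. On each side, at least $a-\gamma$
ports have a neighbor on that side. Each side thus has at least
$(a-\gamma)/3$ original vertices, so $\gamma\ge h_0(a-\gamma)/3$. With
$h:=h_0/(3+h_0)$, we obtain
\begin{equation}
\gamma\ge ha.
\label{eq:hub}
\end{equation}

\emph{The graph.}
A \emph{wall} has vertices $(i,j)$ for $1\le i\le r$ and $1\le j\le2kr$.
It has all edges $(i,j)(i,j+1)$, and the edges $(i,j)(i+1,j)$ with $i+j$
even. Fixing $i$ gives a path, called a \emph{row}. For $1\le c\le kr$,
the vertices with $j\in\{2c-1,2c\}$ form a connected set, called a
\emph{column}.

Take $t$ walls, and join the last vertex $(i,2kr)$ of each row to a
separate port. This gives a connected graph $Q_0$ of maximum degree $3$.
Form $Q$ by replacing each vertex of $Q_0$ with a $k$-clique, its
\emph{fiber}, and each edge with a complete bipartite graph. We also use
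the words wall and column for the corresponding unions of fibers. By
\eqref{eq:r},
\begin{equation}
|V(Q)|=k(3tr+2tkr^2)\le5tk^2r^2\le\alpha n/4.
\label{eq:core-size}
\end{equation}
In each wall, choose one anchor in the fiber of $(1,1)$. Attach tails to
obtain $G$.

The vertex $(1,1)$ has degree at most $2$ in $Q_0$. Hence $G$ has maximum
degree at most $4k-1$, and every neighborhood is covered by three cliques.
Corollary~\ref{cor:stars} shows that $G$ is $\alpha$-fragmentable.

\emph{A cheap hierarchy.}
Use a hierarchy of $Q$ in which each wall is a cluster. There are
$O(tk^2r)$ edges not inside a wall. By \eqref{eq:core-size}, they cost
$O(t^2k^4r^3)$ in total.

Order the $2k^2r^2$ vertices of a wall by the coordinate $j$. Only
$O(k^2r)$ edges of the wall leave any prefix, so Lemma~\ref{lem:basic}
clusters it at cost $O(k^4r^3\log n)$. Since $t\ge\log n$,
\begin{equation}
\OPTcard(Q)=O(t^2k^4r^3)=O(tn).
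\end{equation}
Together with \eqref{eq:tails}, this proves the first half of
\eqref{eq:walls}.

\emph{Every admissible first cut is large.}
Let $(A,B)$ be a connected $\alpha$-balanced cut of $V(G)$. Assign each
wall to the side containing its anchor. By Lemma~\ref{lem:tails}, each
side is assigned at least $\alpha t/4\ge2$ walls. The side of a wall
contains a path from its anchor to another anchor, and therefore meets
every column of that wall.

Call a wall \emph{solid} if one of its columns lies entirely on its
assigned side. In a wall that is not solid, every column meets both sides
and so contains a cut edge. That edge lies in a $2k$-clique within the
column, and the clique contains at least $2k-1\ge k$ cut edges. Such a
wall thus contains at least $k^2r$ cut edges. If at least $\alpha t/8$
walls are not solid, the cut has size at least $\alpha tk^2r/8$.

Otherwise each side has at least $\alpha t/8$ solid walls. Choose one
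vertex from each fiber, uniformly and independently. The chosen vertices
induce a copy of $Q_0$. Let $\gamma$ be the number of its edges that are
cut.

In this copy, each row of a solid wall meets the assigned side. Extend the
row by the edge to its port. Then either the port lies on that side or the
extended row contains a cut edge. The extended rows are disjoint, so each
side has at least $\alpha tr/8-\gamma$ ports. By \eqref{eq:hub},
\begin{equation}
\gamma\ge h(\alpha tr/8-\gamma),
\quad\text{so}\quad
\gamma\ge h\alpha tr/16.
\end{equation}
An edge between two fibers appears in the copy with probability $k^{-2}$.
Taking expectations shows that $(A,B)$ has size at least
$h\alpha tk^2r/16$.

In both cases the size is $\Omega(tk^2r)=\Omega((k^2t^2n)^{1/3})$. Every
edge cut at the root pays $n-1$, which gives the second half of
\eqref{eq:walls}.
\end{IEEEproof}

These graphs satisfy $\OPTa=\Omega((kn\OPTcard)^{2/3})$. Thus
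\eqref{eq:intro-upper} is tight throughout the stated range of $k$ and
$t$.

\begin{theorem}[Worst-case price]
\label{thm:price}
Fix $0<\alpha\le1/3$. Let $n$ be sufficiently large, let $\Delta\ge3$ be
an integer, and put $N=n/\log n$. Over connected unweighted
$\alpha$-fragmentable graphs on $n$ vertices with maximum degree at most
$\Delta$, the maximum of $\OPTa/\OPTcard$ is
\begin{equation}
\Theta\Bigl(\min\bigl\{(\Delta^2N)^{1/3},\
\sqrt N+\Delta,\ \sqrt n\bigr\}\Bigr).
\label{eq:price}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Apply Theorem~\ref{thm:upper} to an optimal hierarchy. Then
$D\le2\OPTcard$, and $D\ge\frac12n\log n$ by Lemma~\ref{lem:basic}.
Dividing \eqref{eq:upper} by $D$ gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:walls} with
$t=\lceil\log n\rceil$ and
\begin{equation}
k=\left\lfloor\min\Bigl\{\frac{\Delta+1}{4},\
\Bigl(\frac{\alpha n}{20t}\Bigr)^{1/4}\Bigr\}\right\rfloor.
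\end{equation}
The ratio is
\begin{equation}
\Omega\bigl((k^2N)^{1/3}\bigr)
=\Omega\bigl(\min\{(\Delta^2N)^{1/3},\sqrt N\}\bigr).
\end{equation}
This matches \eqref{eq:price} when $\Delta\le\sqrt N$.

When $\Delta>\sqrt N$, put $t=\min\{\Delta,\lfloor\sqrt n\rfloor\}$. Take
the core $K_t$, with every vertex an anchor, and attach tails. The graph
has maximum degree $t$ and no induced star with three leaves, so it is
$\alpha$-fragmentable. As $\log n\le t\le\sqrt n$, Lemma~\ref{lem:tails}
gives
\begin{equation}
\OPTcard\le tn+n\lceil\log n\rceil+t^3=O(tn).
\end{equation}
The same lemma shows that every connected $\alpha$-balanced cut contains
at least $(\alpha t/4)^2$ clique edges. Hence $\OPTa=\Omega(t^2n)$, and
the ratio is $\Omega(\min\{\Delta,\sqrt n\})$.
\end{IEEEproof}

We now return to the chain \eqref{eq:chain}.

\begin{corollary}[Limit of the fragmentation method]
\label{cor:gap}
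Fix $0<\alpha\le1/3$. For every sufficiently large $n$, some unweighted
$n$-vertex graph of maximum degree $3$ satisfies
\begin{equation}
\frac{\OPTcard}{\OPTfree}=O(1),\quad
\frac{\OPTa}{\OPTfree}
=\Omega\Bigl(\Bigl(\frac{n}{\log n}\Bigr)^{1/3}\Bigr).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Take $k=1$ and $t=\lceil\log n\rceil$ in Theorem~\ref{thm:walls}. Each
tail is an isometric path, so a dominating ultrametric on $G$ restricts to
a dominating ultrametric on each tail. The two optima agree on paths.
Lemma~\ref{lem:basic} therefore gives
\begin{equation}
\OPTfree(G)\ge t\cdot\frac{n}{4t}\log\frac{n}{2t}=\Omega(n\log n).
\end{equation}
On the other hand, $\OPTfree\le\OPTcard$ by~\cite{Sun}, and
$\OPTcard=O(n\log n)$. Both claims now follow from \eqref{eq:walls}.
\end{IEEEproof}

\section{Stricter Balance and Weighted Obstructions}
\label{sec:obstructions}

At maximum degree $3$, every hierarchy costs $O(n^2)$. By
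Lemma~\ref{lem:basic}, a finite ratio $\OPTa/\OPTcard$ is therefore
$O(n/\log n)$. This trivial bound is attained for every fixed balance
parameter above $1/3$.

\begin{proposition}[The threshold at one third]
\label{prop:third}
Fix $1/3<\alpha\le1/2$. For every sufficiently large $n$ divisible by $6$,
some unweighted $n$-vertex graph of maximum degree $3$ has
$\OPTcard=\Theta(n\log n)$ and $\OPTa=\Theta(n^2)$.
\end{proposition}

\begin{IEEEproof}
Take three ladders with $n/6$ rungs each. Let $a_ib_i$ be the first rung
of ladder $i$, and join $b_i$ to $a_{i+1}$, with indices modulo $3$. List
the vertices ladder by ladder and rung by rung. Only $O(1)$ edges leave
each prefix, so Lemma~\ref{lem:basic} gives $\OPTcard=\Theta(n\log n)$.
The graph has a Hamiltonian path. Halving that path recursively gives a
fragmentation hierarchy, so $\OPTa=O(n^2)$.

Consider a connected $\alpha$-balanced cut. Suppose that one ladder has an
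uncut rung on each side. The side containing the later rung is then
confined to this ladder. It has fewer than $n/3<\alpha(n-1)$ vertices, a
contradiction.

Thus one side has uncut rungs in at most one ladder. If $\gamma$ rungs are
cut, that side has at most $n/3+\gamma$ vertices. Hence
$\gamma\ge\alpha(n-1)-n/3=\Omega(n)$, and the root split costs
$\Omega(n^2)$.
\end{IEEEproof}

With positive edge weights, each term of the cost is multiplied by the
weight of its edge. Every hierarchy then costs between $1$ and $n-1$ times
the total weight, so a finite ratio is at most $n-1$. This order is also
attained.

\begin{proposition}[Weights permit a linear price]
\label{prop:weights}
Fix $0<\alpha\le1/3$. For every sufficiently large $n$, some weighted
$n$-vertex tree of maximum degree $3$ has $\OPTa/\OPTcard=\Theta(n)$.
\end{proposition}

\begin{IEEEproof}
Take a path on $d=\lceil3/\alpha\rceil$ vertices with unit weights, and
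call it the spine. Attach a pendant path to each spine vertex, with sizes
as equal as possible and $n$ vertices in total. Give every edge outside
the spine weight $n^{-2}$. A hierarchy having the spine as a cluster costs
at most $d^2+1$.

A cut of a tree into two connected sets consists of one edge. Each pendant
path has at most $n/d<\alpha(n-1)$ vertices, so a connected
$\alpha$-balanced cut uses a spine edge. Thus $\OPTa\ge n-1$, and $\OPTa$
is finite by Corollary~\ref{cor:stars}.
\end{IEEEproof}

\section{Discussion and Limitations}
\label{sec:discussion}

The lower bounds use only the first split. They apply to every hierarchy
whose root is divided along a connected $\alpha$-balanced cut, however the
rest is chosen. Theorem~\ref{thm:upper} shows that, on fragmentable
graphs, imposing the same requirement on all later splits does not
increase the worst-case order.

Sun's theorem is a sufficient condition for a small cardinality gap, and
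our examples are consistent with it. They show that a constant gap need
not be witnessed, even approximately, by any fragmentation hierarchy. Our
upper bounds concern the first inequality of \eqref{eq:chain}. We do not
bound the loss in the second, where the profile takes a supremum over all
connected sets.

The balance parameter is fixed throughout, and we have not optimized the
dependence on it. For $\Delta>1/\alpha$, fragmentability is a real
restriction. Theorem~\ref{thm:price} does not cover graphs that violate it
but still have finite $\OPTa$. The graph in Proposition~\ref{prop:third}
is of this kind, since it contains an induced star with three leaves and
$\alpha>1/3$ there. Finally, the sparse lower bound uses an expander, so
it does not determine the price on planar graphs.

\section{Conclusion}
\label{sec:conclusion}

Connected clusters and balanced splits are each cheap for Dasgupta's
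objective, but together they can cost a polynomial factor. For fixed
$\alpha\le1/3$ and unweighted $\alpha$-fragmentable graphs,
\eqref{eq:regimes} gives the worst-case order at every maximum degree, and
recursive minimum connected balanced cuts stay within it. At degree $3$
the factor is $\Theta((n/\log n)^{1/3})$. It occurs even when cardinality
labels cost only a constant factor more than free ultrametric labels.

\end{document}
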